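\documentclass{article}
\usepackage[letterpaper, textwidth=5.4in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{defi}[proposition]{Definition}
\newtheorem{Remark}[proposition]{Remark}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\an}{\mathsf{a}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}

\title{On filters and artificial collisions in the Gram norm of asymmetrically-weighted Hermite functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A_{11}$ be the Gram matrix of the first $N+1$ asymmetrically-weighted (AW) Hermite functions in the standard $L^2$ inner product. We study operators that are diagonal in the AW basis, in the norm defined by $A_{11}$. For a filter whose continuous profile is sampled at $(2n+1)/(2N+1)$, the norms converge to the supremum norm of the holomorphic extension of the profile to the disc $|z-1|<1$, and to infinity if there is no bounded extension. We then add diagonal damping to the $L^2$-conserving Galerkin method. For spatially homogeneous advection by a nonzero constant field, every nonzero diagonal damping that conserves mass, momentum and energy creates an exponentially growing mode, for every $N\ge3$. For one Fourier mode in a constant field, profiles holomorphic near the closed disc, and damping strength $\nu=o(\sqrt N)$, we determine the limit of the whole rescaled spectrum. For free streaming with cubic hypercollisions, the growth rate is asymptotic to $392\nu/845$. As an application, we show that hypercollisions of fixed strength and order at least two make the Maxwellian linearly unstable, for large $N$, in the Galerkin method for the Vlasov--Poisson (VP) system.
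\end{abstract}

\tableofcontents

\section{Introduction}

Expansions in the Hermite polynomials $(H_n)_{n\ge0}$ are a standard way to represent functions close to a Gaussian. Given $T>0$, the scaled AW Hermite functions are
\[
\psi_n(v)=\bigl(2^n n!\sqrt{\pi T}\bigr)^{-\frac12}H_n\Bigl(\frac v{\sqrt T}\Bigr)e^{-v^2/T},\qquad n\ge0.
\]
They are orthonormal for the weight $e^{v^2/T}$. Let $V_N$ be the complex span of $\psi_0,\dots,\psi_N$. The standard $L^2(dv)$ norm of $f=\sum u_n\psi_n\in V_N$ is given by
\[
\|f\|^2=U^*A_{11}U,\qquad U=(u_0,\dots,u_N)^\top,\qquad
A_{11}=\Bigl(\int_{\mathbb R}\psi_m\psi_n\,dv\Bigr)_{0\le m,n\le N}.
\]
Dai \cite{dai-gram} computed the Cholesky factors and the inverse of this Gram matrix, and found that its smallest eigenvalue has exponential order $3^{-N}$.

The goal of this article is to understand \emph{diagonal} operations $u_n\mapsto\sigma_nu_n$ in this norm. If $|\sigma_n|\le1$, such an operation is a contraction for the weighted norm. For the standard norm, the condition number of $A_{11}$ only gives the bound $O(3^{N/2})$. Which diagonal operations are bounded uniformly in $N$? And does damping the coefficients $u_n$ actually damp a system that conserves $U^*A_{11}U$? We show that both questions are governed by the disc
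\[
\cD=\{z\in\mathbb C:|z-1|<1\},
\]
although the scaled indices $n/N$ only fill the interval $[0,1]$.

The motivation comes from plasma simulation. AW Hermite solvers control filamentation and recurrence by diagonal operations. The usual choices are hypercollisions \cite{joyce,camporeale} and exponential filters \cite{hou-li,cai-wang}. Their attraction is that an operation which leaves $u_0,u_1,u_2$ unchanged conserves mass, momentum and energy. For the Petrov--Galerkin method they are analyzed by Funaro and Manzini \cite{funaro} and compared by Issan et al.\ \cite{issan}. Dai and Despr\'es \cite{dai-despres} and Dai \cite{dai-galerkin} proposed a Galerkin method, which changes only the last column of the Petrov--Galerkin matrices and conserves the standard $L^2$ norm. It still exhibits recurrence \cite[Section 4.1]{dai-galerkin}, so it is natural to equip it with the usual damping. We prove that hypercollisions then produce growing modes, and we compute the limiting growth rate in a constant field.

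We know of no earlier study of these operations in the norm of $A_{11}$, but there are related results in other settings. Holomorphy is known to be forced on bounded Hausdorff matrices on $\ell^2$ \cite{shields}, and on uniform $L^p$ multipliers of the Ornstein--Uhlenbeck operator for $p\ne2$ \cite{hebisch}. The disc $\cD$ is the range of the symbol of a twisted Toeplitz matrix in the sense of \cite{trefethen}. To locate eigenvalues we use the averaging method of Weinstein \cite{weinstein}, which Sj\"ostrand \cite{sjostrand} applied to damped waves. The additional difficulty here is that truncation at degree $N$ gives the phase space a boundary.

The paper is organized as follows. Section~\ref{sec:hermite} fixes the notation. Section~\ref{sec:filters} shows that the normalized inverse Gram matrix converges to the Szeg\H o kernel of $\cD$, and deduces the limiting norm of a filter. Section~\ref{sec:instability} proves instability under a constant field for general damping rates, in the spatially homogeneous case. Section~\ref{sec:spectrum} finds the limiting spectrum for holomorphic profiles, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:technical} contains the technical lemmas, and Appendix~\ref{app:vp} treats the linearized VP system.

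\section{Hermite functions}\label{sec:hermite}

All inner products, adjoints and norms refer to $L^2(dv)$, and operator norms are taken on $V_N$, $N\ge1$. The Hilbert--Schmidt norm is $\|\cdot\|_{\rm HS}$, and $\Pi_N$ is the orthogonal projection onto $V_N$. We recall that
\begin{equation}\label{eq:rec}
\psi_n'=-\sqrt{\tfrac{2(n+1)}T}\,\psi_{n+1},\qquad
v\psi_n=\sqrt{\tfrac T2}\bigl(\sqrt n\,\psi_{n-1}+\sqrt{n+1}\,\psi_{n+1}\bigr).
\end{equation}
Orthonormalizing the $\psi_n$ gives the functions
\[
\phi_n(v)=\Bigl(\frac2{\pi T}\Bigr)^{\frac14}(2^nn!)^{-\frac12}H_n\Bigl(\sqrt{\tfrac2T}\,v\Bigr)e^{-v^2/T}.
\]
The ladder operators $\an=\frac v{\sqrt T}+\frac{\sqrt T}2\partial_v$ and $\an^\dagger=\frac v{\sqrt T}-\frac{\sqrt T}2\partial_v$ satisfy $\an\phi_n=\sqrt n\,\phi_{n-1}$ and $\an^\dagger\phi_n=\sqrt{n+1}\,\phi_{n+1}$.

The Gram kernel matrix of \cite{dai-gram} has the entries
\[
z_{mn}=\sqrt{\frac{n!}{m!}}\,\frac1{4^jj!}\quad\text{if }n=m+2j,\ j\ge0,\qquad z_{mn}=0\quad\text{otherwise}.
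\]
The factorizations of the Gram matrix and of its inverse in \cite[Section 3]{dai-gram} can be written as
\begin{gather}
\phi_n=2^{\frac n2+\frac14}\sum_m z_{mn}\psi_m,\qquad
\psi_n=\sum_m(-1)^{\frac{n-m}2}2^{-\frac m2-\frac14}z_{mn}\phi_m,\label{eq:change}\\
(A_{11}^{-1})_{mn}=\sum_{l=0}^N2^{l+\frac12}z_{ml}z_{nl}.\label{eq:inverse}
\end{gather}
We also use $\|\psi_n\|^2\sim(2\pi n)^{-1/2}$ from \cite{dai-gram}. Note that $A_{11}\le I$, and that the functional $f\mapsto u_n$ on $V_N$ has squared norm $(A_{11}^{-1})_{nn}$.

The diagonal operations are the functions of the Lenard--Bernstein operator
\[
K=-\partial_v\bigl(\tfrac T2\partial_v+v\bigr)=\an^\dagger\an-\an^2,
\]
because \eqref{eq:rec} gives $K\psi_n=n\psi_n$.

\begin{lemma}\label{lem:disc}
For $f\in V_N$, we have
\[
\re(Kf,f)\ge-\tfrac12\|f\|^2,\qquad \|(N-K)f\|^2\le N(N+1)\|f\|^2.
\]
\end{lemma}
\begin{proof}
Let $g=(\an^\dagger-\an)f\in V_{N+1}$. From $[\an,\an^\dagger]=1$ we get
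\[
(K+1)f=\an g,\qquad \|g\|^2=2\re(Kf,f)+\|f\|^2.
\]
The first inequality follows. Moreover,
\[
\|(N-K)f\|^2=\|\an g\|^2-(N+1)\bigl(\|g\|^2+\|f\|^2\bigr)+(N+1)^2\|f\|^2,
\]
and $\|\an g\|^2\le(N+1)\|g\|^2$ gives the second one.
\end{proof}

We combine this lemma with von Neumann's inequality \cite{agler}: if $\|I-S\|\le r$ and $\sigma$ is holomorphic near the disc $|z-1|\le r$, then $\|\sigma(S)\|\le\max_{|z-1|\le r}|\sigma(z)|$.

\section{Filters and the finite Gram matrix}\label{sec:filters}

\begin{defi}[Filter]
Let $S_N=(2K+1)/(2N+1)$ on $V_N$. The filter with profile $\sigma:(0,1]\to\mathbb C$ is $\sigma(S_N)$, that is,
\[
\sigma(S_N)\psi_n=\sigma(s_n)\psi_n,\qquad s_n=\frac{2n+1}{2N+1}.
\]
We set $\|\sigma\|_{\cD}=\sup_{\cD}|\sigma|$ if $\sigma$ extends holomorphically to $\cD$, and $\|\sigma\|_{\cD}=\infty$ otherwise.
\end{defi}

\subsection{Limit of the inverse Gram matrix}

\begin{lemma}[Szeg\H o kernel]\label{lem:szego}
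Let $N\to\infty$, and let $m,n\le N$ have the parity of $N$, with $m/N\to s$ and $n/N\to t$, where $s,t\in(0,1]$. Then
\[
\frac{(A_{11}^{-1})_{mn}}{2^{N+\frac12}z_{mN}z_{nN}}\longrightarrow\frac1{1-(1-s)(1-t)}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:inverse}, the quotient equals $\sum_{j\ge0}q_j(m)q_j(n)$, where $q_j(n)=0$ for $2j>N-n$, and otherwise
\begin{equation}\label{eq:q}
q_j(n)=\frac{z_{n,N-2j}}{2^jz_{nN}}
=\prod_{i<j}\frac{N-2i-n}{\sqrt{(N-2i)(N-2i-1)}}
\le\Bigl(\frac{N-n}{N-1}\Bigr)^j\qquad(n\ge1).
\end{equation}
For fixed $j$ we have $q_j(m)q_j(n)\to(1-s)^j(1-t)^j$. Dominated convergence completes the proof.
\end{proof}

\subsection{Bounded filters}

\begin{proposition}[Limiting norm of a filter]\label{prop:filter}
If $\sigma$ is continuous on $(0,1]$, then
\[
\lim_{N\to\infty}\|\sigma(S_N)\|=\sup_N\|\sigma(S_N)\|=\|\sigma\|_{\cD}\in[0,\infty].
\]
\end{proposition}
\begin{proof}
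Lemma~\ref{lem:disc} gives $\|I-S_N\|\le\sqrt{N(N+1)}/(N+\frac12)<1$. By von Neumann's inequality, $\|\sigma(S_N)\|\le\|\sigma\|_{\cD}$ for every $N$.

Conversely, suppose that $\|\sigma(S_N)\|\le C$ along a subsequence, and let $\Sigma=\operatorname{diag}(\sigma(s_n))$. The matrix $A_{11}^{1/2}\Sigma A_{11}^{-1/2}$ has Euclidean norm at most $C$. Hence $\Sigma A_{11}^{-1}\Sigma^*\le C^2A_{11}^{-1}$, that is,
\[
\Bigl(\bigl(C^2-\sigma(s_m)\overline{\sigma(s_n)}\bigr)(A_{11}^{-1})_{mn}\Bigr)_{m,n}\ge0.
\]
Fix distinct points $t_1,\dots,t_r\in(0,1]$, and choose indices $n_i$ of the parity of $N$ with $n_i/N\to t_i$. We normalize the corresponding principal submatrix as in Lemma~\ref{lem:szego} and pass to the limit. This gives
\[
\Bigl(\frac{C^2-\sigma(t_i)\overline{\sigma(t_j)}}{1-(1-t_i)(1-t_j)}\Bigr)_{i,j}\ge0.
\]
By Pick's theorem \cite{agler}, this condition is equivalent to the existence of a holomorphic function on $\cD$, bounded by $C$, that agrees with $\sigma$ at $t_1,\dots,t_r$. Let these points exhaust a dense subset of $(0,1]$. Montel's theorem and the continuity of $\sigma$ then give $\|\sigma\|_{\cD}\le C$.
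\end{proof}

\begin{Remark}
The lower bound is unchanged if $\sigma$ is sampled at $n/N$. Since $\|I-K/N\|\le1+\frac1{2N}$, we also have $\|\sigma(K/N)\|\to\|\sigma\|_{\cD}$ when $\sigma$ is holomorphic near $\overline{\cD}$. For $c>0$ and an integer $p\ge2$, maximizing over the boundary $z=2e^{\ii\theta}\cos\theta$ gives
\[
\lim_{N\to\infty}\bigl\|e^{-c(K/N)^p}\bigr\|=\exp\Bigl(c\,2^p\cos^{p+1}\frac\pi{p+1}\Bigr).
\]
For the Hou--Li parameters $c=p=36$, this limit exceeds $\exp(2\cdot10^{12})$.
\end{Remark}

\begin{Remark}
A nontrivial filter with continuous profile that is contractive for all $N$ is at most first-order accurate. Indeed, if $\|\sigma\|_{\cD}\le1$, Harnack's inequality gives $1-\re\sigma(s)\ge\frac s{2-s}(1-\re\sigma(1))$. Thus $\sigma(s)=1+o(s)$ as $s\to0$ forces $\sigma\equiv1$.
\end{Remark}

\subsection{Exponentially large filters}

For $l-n\in2\mathbb N$ we have
\begin{equation}\label{eq:binom}
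2^lz_{nl}^2=2^n\binom ln\cdot2^{-(l-n)}\binom{l-n}{(l-n)/2},
\end{equation}
and the factor after the dot lies in $[1/(l+1),1]$. Hence $\tr A_{11}^{-1}=O(3^N)$, and every bounded profile satisfies $\|\sigma(S_N)\|^2=O(3^N)$. The next result shows that the classical two-thirds rule attains this exponential rate.

\begin{proposition}\label{prop:exp}
i) If $\sigma$ is the indicator function of $(0,\theta]$, with $0<\theta<1$, then
\[
\lim_{N\to\infty}\|\sigma(S_N)\|^{2/N}=\Gamma_\theta:=\frac{2^\theta}{\theta^\theta(1-\theta)^{1-\theta}}.
\]
The largest value is $\Gamma_{2/3}=3$.

ii) If $\sigma$ is continuous on $(0,1]$ and has no holomorphic extension to $\cD$, then $\limsup_N\|\sigma(S_N)\|^{1/N}>1$.
\end{proposition}
\begin{proof}
By \eqref{eq:change}, the only possibly nonzero entries of a filter in the orthonormal basis are
\begin{equation}\label{eq:entries}
(\sigma(S_N)\phi_n,\phi_m)=\sqrt{\frac{n!}{m!}}\,\frac1{2^jj!}\sum_{i=0}^j(-1)^i\binom ji\sigma(s_{m+2i}),\qquad n=m+2j.
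\end{equation}

i) Let $n_0$ be the last retained index, and put $Pf=u_{n_0}\psi_{n_0}+u_{n_0-1}\psi_{n_0-1}$. By parity,
\[
\|P\|_{\rm HS}^2=\sum_{n\in\{n_0-1,n_0\}}\|\psi_n\|^2(A_{11}^{-1})_{nn}.
\]
Lemma~\ref{lem:szego}, applied with $N$ or $N-1$, together with \eqref{eq:binom} and Stirling's formula, gives $\|P\|_{\rm HS}^{2/N}\to\Gamma_\theta$.

Formula \eqref{eq:entries} also applies to $P$, and
\[
\sum_{i'\le i}(-1)^{i'}\binom j{i'}=(-1)^i\,\frac{j-i}j\binom ji.
\]
In the columns $n>n_0$, the entries of $\sigma(S_N)$ are therefore those of $P$ multiplied by numbers in $[1/N,1]$. The other columns of $\sigma(S_N)$ have norm one, and those of $P$ have norm $O(2^{n_0/2})$ by \eqref{eq:change}. They are negligible because $\Gamma_\theta>2^\theta$. The operator and Hilbert--Schmidt norms differ by a factor of at most $\sqrt{N+1}$, which proves i).

ii) Suppose that $\|\sigma(S_N)\|\le e^{o(N)}$. Put
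\[
c_j=(\sigma(S_N)\phi_N,\phi_{N-2j}),\qquad w_i=\frac{2\sqrt{(N-2i)(N-2i-1)}}{2N+1}.
\]
By \eqref{eq:entries} and Newton's formula, the polynomial
\[
p_{N,J}(z)=\sum_{j<J}c_j\prod_{i<j}\frac{s_{N-2i}-z}{w_i}
\]
interpolates $\sigma$ at the nodes $s_{N-2i}=1-4i/(2N+1)$, $0\le i<J$.

Fix $0<r<r_1<1$. Choose $\delta>0$ so small that, for large $N$ and $i<\delta N$, we have $|s_{N-2i}-1|\le r$, and $|s_{N-2i}-z|\le w_i$ whenever $|z-1|\le r_1$. Take $N_0\ge1/\delta$ large, define $2N_l+1=3^l(2N_0+1)$, and let $p_l=p_{N_l,3^l}$. Then $|p_l|\le e^{o(3^l)}$ on $|z-1|\le r_1$.

The sets of nodes are nested, so $p_{l+1}-p_l$ vanishes at $3^l$ points of the disc $|z-1|\le r$. Dividing by the corresponding Blaschke product of the larger disc gives
\[
|p_{l+1}(z)-p_l(z)|\le e^{o(3^l)}\Bigl(\frac{2rr_1}{r^2+r_1^2}\Bigr)^{3^l},\qquad|z-1|\le r.
\]
Thus $p_l$ converges uniformly on this disc.

Now fix $s\in(1-r,1]$ of the form $1-4i/(2N_{l_0}+1)$. For $l\ge l_0$ we have $s=s_n$ with $n$ of the parity of $N_l$, and Newton's formula gives $\sigma(s)-p_l(s)=\sum_{j\ge3^l}c_jq_j(n)$. This tends to zero by \eqref{eq:q}. Such points $s$ are dense in $(1-r,1]$, so $\lim p_l$ extends $\sigma$ to $|z-1|<r$. As $r<1$ is arbitrary, $\sigma$ extends to $\cD$.
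\end{proof}

\section{Instability of the damped Galerkin method}\label{sec:instability}

Consider a Fourier mode $e^{\ii kx}$ of the equation $\partial_tf+v\partial_xf+E\partial_vf=0$, where $E$ is a real constant and $(k,E)\ne(0,0)$. The Galerkin method with diagonal damping of strength $\nu>0$ is
\begin{equation}\label{eq:G}
\partial_tf=G_Nf,\qquad G_N=-\Pi_N(\ii kv+E\partial_v)-\nu Q_N,\qquad Q_N\psi_n=\mu_{N,n}\psi_n,
\end{equation}
with rates $\mu_{N,n}\ge0$. Without the last term, this is the system of \cite[Appendix B]{dai-gram}, and it conserves $\|f\|$. The damping term conserves mass, momentum and energy exactly when $\mu_{N,0}=\mu_{N,1}=\mu_{N,2}=0$.

\begin{defi}
The growth rate $\gamma_N$ is the largest real part of an eigenvalue of $G_N$. Hypercollisions of integer order $p$ are the rates
\[
\mu_{N,n}=\frac{n(n-1)\cdots(n-p+1)}{N(N-1)\cdots(N-p+1)}\qquad\text{or}\qquad\mu_{N,n}=\Bigl(\frac nN\Bigr)^p.
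\]
\end{defi}
The first form with $p=3$ is the operator of \cite{camporeale}. The second is the time-continuous form of the exponential filter \cite{issan}.

Write $k\sqrt T+2\ii E/\sqrt T=\Omega e^{\ii\beta}$ with $\Omega>0$, and set
\[
\alpha=\frac{e^{-\ii\beta}}{\sqrt N}\,\an\big|_{V_N},\qquad X=\frac{\alpha+\alpha^*}2,\qquad\eps=\frac\nu{\Omega\sqrt N}.
\]
Then $\|\alpha\|\le1$, and
\begin{equation}\label{eq:scaled}
G_N=-\Omega\sqrt N\,(\ii X+\eps Q_N),\qquad K/N=\alpha^*\alpha-e^{2\ii\beta}\alpha^2.
\end{equation}
The eigenvalues $x_j$ of the Jacobi matrix $X$ are the zeros of $H_{N+1}(\sqrt{2N}x)$. Let $d\in\{0,1\}$ have the parity of $N+1$. Then
\begin{equation}\label{eq:chi0}
\chi_0(\ell):=\det(\ell+\ii X)=\ell^d\prod_{x_j>0}(\ell^2+x_j^2)=\sum_{n=0}^{N+1}b_n\ell^n,
\end{equation}
where $b_n>0$ if $n$ has the parity of $d$, and $b_n=0$ otherwise.

In the rest of this section, $k=0$ and $E\ne0$. This is the advection test of \cite[Section 4.1]{dai-galerkin}.

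\subsection{Conservative damping}

\begin{lemma}\label{lem:char}
For $k=0$, the characteristic polynomial of $G_N/(\Omega\sqrt N)$ is
\[
\chi(\ell)=\sum_{n=0}^{N+1}b_n\prod_{j<n}(\ell+\eps\mu_{N,j}).
\]
\end{lemma}
\begin{proof}
Let $e_n=(-\ii X)^n\psi_0$. Since $\ii X$ is a multiple of $\Pi_N\partial_v$, \eqref{eq:rec} shows that $e_n$ is a nonzero multiple of $\psi_n$ for $n\le N$. With $G=G_N/(\Omega\sqrt N)$, we therefore have
\[
(G+\eps\mu_{N,n})e_n=e_{n+1},\qquad0\le n\le N.
\]
Hence $e_0$ is cyclic for $G$, and $\chi(G)e_0=\sum b_ne_n=\chi_0(-\ii X)\psi_0=0$. As $\chi$ is monic of degree $N+1$, the claim follows.
\end{proof}

\begin{proposition}[Conservative diagonal damping is unstable]\label{prop:nogo}
Let $k=0$, $E\ne0$, $N\ge3$ and $\nu>0$. Suppose that the rates are nonnegative and not all zero, and that $\mu_{N,0}=\mu_{N,1}=\mu_{N,2}=0$. Then $\gamma_N>0$.
\end{proposition}
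\begin{proof}
In Lemma~\ref{lem:char}, every term with $n\ge d+2$ is divisible by $\ell^{d+2}$. Thus $\chi(\ell)=\ell^d(b_d+O(\ell^2))$ near zero, with $b_d\ne0$. The nonzero roots $\ell_j$ of $\chi$ consequently satisfy
\[
\sum_j\frac{\re\ell_j}{|\ell_j|^2}=\re\sum_j\frac1{\ell_j}=0.
\]
On the other hand, $\sum_j\ell_j=-\eps\sum_n\mu_{N,n}<0$. Some root has a negative real part, so another one has a positive real part.
\end{proof}

\subsection{Size of the growth rate}

\begin{proposition}[Order barrier]\label{prop:barrier}
Let $k=0$, and fix $E\ne0$ and $\nu>0$. Suppose that $\mu_{N,n}=\mu(n/N)+O(1/N)$ uniformly in $n$, where $\mu:[0,1]\to[0,\infty)$ has bounded variation. Let $M(s)=\int_0^s\mu$.

i) If $M(1)>0$ and $M(s)=o(s^2)$ as $s\to0$, then $\liminf_N\gamma_N>0$.

ii) If $M$ is not real-analytic on $(0,1)$, then $\limsup_N\gamma_N/\sqrt N>0$.
\end{proposition}
\begin{proof}
The function $s(\ell)=2\ell(\sqrt{\ell^2+1}-\ell)$ maps $(0,\infty)$ onto $(0,1)$, with analytic inverse $\ell=s/(2\sqrt{1-s})$. Put $W(\ell)=M(s(\ell))/\ell$.

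i) Suppose that $c_N=\max(\gamma_N,0)/\nu\to0$ along a subsequence. The roots $\zeta_j$ of $\widetilde\chi(\ell)=\chi(\ell+\eps c_N)$ satisfy $\tau_j:=-\re\zeta_j\ge0$. For $\ell>0$, let
\[
W_N(\ell)=\frac1{2\eps N}\log\Bigl|\frac{\widetilde\chi(\ell)}{\widetilde\chi(-\ell)}\Bigr|
=\frac1{2\eps N}\sum_jg_j(\ell),\qquad
g_j(\ell)=\operatorname{artanh}\frac{2\tau_j\ell}{\ell^2+|\zeta_j|^2}.
\]
By Lemma~\ref{lem:tech-char}, $W_N\to W$ locally uniformly on $(0,\infty)$.

Roots with $\tau_j=0$ do not contribute. For the others, the convexity of $\operatorname{artanh}$ on $[0,1)$ gives
\[
\frac{2\tau_j\ell}{\ell^2+|\zeta_j|^2}\le g_j(\ell)\le\frac{\tau_j}{|\zeta_j|}\log\Bigl|\frac{\ell+|\zeta_j|}{\ell-|\zeta_j|}\Bigr|.
\]
Let $I\subset(0,\infty)$ be a compact interval. The integral $\int_I\log|\frac{\ell+b}{\ell-b}|\,d\ell$ is continuous in $b>0$, is $O(b)$ at zero, and is $O(1/b)$ at infinity. Hence, for every $0<\ell_0\le1$,
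\[
\int_Ig_j\le C_I\frac{2\tau_j}{1+|\zeta_j|^2}\le C_I\frac{g_j(\ell_0)}{\ell_0}.
\]
Summing over $j$ and passing to the limit, we obtain $\int_IW\le C_IM(s(\ell_0))/\ell_0^2$. The right-hand side tends to zero with $\ell_0$, because $s(\ell_0)\sim2\ell_0$. Since $W\ge0$, we get $M\equiv0$, a contradiction.

ii) Suppose that $\limsup\gamma_N/\sqrt N\le0$. Fix $\ell_0>0$ and let $\Delta$ be the disc $|\ell-\ell_0|\le\ell_0/2$. For large $N$, the zeros of $\chi$ and $\chi_0$ are at distance at least $\ell_0/4$ from $\Delta$. Their logarithmic derivatives are thus $O(N)$ on $\Delta$. Define
\[
F_N=\frac1{\eps N}\log\frac\chi{\chi_0},
\]
with the branch that is real at $\ell_0$. By Lemma~\ref{lem:tech-char}, $F_N=W+O(N^{-1/2})$ on the real diameter of $\Delta$. It follows that $F_N=O(N^{1/2})$ on $\Delta$.

Let $h$ be the harmonic measure of the diameter in either half-disc. The two-constants theorem gives $|F_{2N}-F_N|\le CN^{\frac12-h}$. On a complex neighborhood of $\ell_0$ where $h\ge3/4$, the sequence $F_{2^l}$ therefore converges uniformly. So $W$ is analytic at $\ell_0$. As $\ell_0$ is arbitrary, $M$ is analytic on $(0,1)$.
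\end{proof}

\begin{Remark}
In i), $o(s^2)$ cannot be replaced by $O(s^2)$. For $Q_N=K/N$ we have $M(s)=s^2/2$, and Lemma~\ref{lem:disc} gives $\gamma_N\le\nu/(2N)$.

Part ii) applies to every profile with $M(1)>0$ that vanishes near $s=0$, however smooth it is. For such a profile, $\sup_N\|e^{tG_N}\|=\infty$ at every time $t>0$.
\end{Remark}

\section{Asymptotic spectrum of the damped Galerkin method}\label{sec:spectrum}

We return to an arbitrary fixed pair $(k,E)\ne(0,0)$. In view of \eqref{eq:scaled}, define
\[
\kappa(w)=|w|^2-e^{2\ii\beta}w^2.
\]
This function maps the closed unit disc into $\overline{\cD}$. We write $d\varrho(x)=\frac2\pi\sqrt{1-x^2}\,dx$ for the semicircle law on $[-1,1]$.

\subsection{Limiting curve}

\begin{proposition}[Limit of the spectrum]\label{prop:spectrum}
Suppose that $\mu_{N,n}=\mu_N(n/N)$, where the $\mu_N$ are holomorphic on a fixed disc $|z-1|<r$, $r>1$, and converge uniformly there to $\mu$. Let $0<\nu=\nu_N=o(\sqrt N)$, and put
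\begin{equation}\label{eq:R}
R(x)=\frac12\int_{-1}^1\mu\Bigl(\kappa\bigl(x+\ii t\sqrt{1-x^2}\bigr)\Bigr)dt,\qquad-1\le x\le1.
\end{equation}
Write the eigenvalues of $G_N$ as $-\ii\Omega\sqrt N\xi_j-\nu r_j$, with $\xi_j,r_j$ real. Then the set $\{(\xi_j,r_j)\}$ converges to the graph of $\re R$ in the Hausdorff distance, and the empirical distribution of the $\xi_j$ converges to $\varrho$. In particular,
\[
\lim_{N\to\infty}\frac{\gamma_N}{\nu}=-\min_{[-1,1]}\re R.
\]
\end{proposition}
\begin{proof}
The numbers $\ii\xi_j+\eps r_j$ are the eigenvalues of $\ii X+\eps Q_N$. By Lemma~\ref{lem:averaging}, this operator is similar to one at distance $o(\eps)$ from the normal operator $\ii X+\eps R(X)$. Each eigenvalue is therefore within $o(\eps)$ of $\ii x+\eps R(x)$ for some $x\in[-1,1]$. That is, $\xi_j=x+O(\eps)$ and $r_j=\re R(x)+o(1)$, uniformly in $j$.

Lemma~\ref{lem:disc} and von Neumann's inequality show that $Q_N=\mu_N(K/N)$ is bounded uniformly in $N$. For each $m\ge0$, Lemma~\ref{lem:trace} then gives
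\[
\frac1N\sum_j\xi_j^m=\frac1N\tr(X-\ii\eps Q_N)^m+O(\eps)\longrightarrow\int x^m\,d\varrho.
\]
Hence the $\xi_j$ are asymptotically distributed according to $\varrho$. In particular they fill $[-1,1]$, so the whole graph is approached.
\end{proof}

\subsection{Hypercollisions}

\begin{proposition}\label{prop:hyper}
Consider hypercollisions of order $p\ge2$, with $0<\nu=o(\sqrt N)$. For free streaming ($E=0$, $k\ne0$) and for advection in velocity ($k=0$, $E\ne0$), the limit of $\gamma_N/\nu$ is strictly positive. Its first values are
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cc}
 &p=2&p=3\\ \hline
E=0&5/24&392/845\\
k=0&1/12&8/27
\end{array}
\]
\end{proposition}
\begin{proof}
Proposition~\ref{prop:spectrum} applies with $\mu(z)=z^p$.

If $k=0$, then $\kappa(x+\ii y)=2x(x+\ii y)$, and
\[
R(\cos\theta)=(2\cos\theta)^p\,\frac{\sin((p+1)\theta)}{(p+1)\sin\theta}.
\]
This is negative for $\theta$ slightly larger than $\pi/(p+1)$. For $p=2,3$ we get $R(x)=\frac43x^2(4x^2-1)$ and $R(x)=8x^4(2x^2-1)$. Their minima are attained at $x^2=1/8$ and $x^2=1/3$.

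If $E=0$, then $\kappa(x+\ii y)=2y(y-\ii x)$, and $R$ is real. For $0<\theta<\pi/2$, the substitution $x=\sin\theta$, $y=x\cot\varphi$ gives
\[
R(\sin\theta)=\frac{2^p\sin^{2p+1}\theta}{\cos\theta}\int_\theta^{\pi/2}w(\varphi)\cos(p\varphi)\,d\varphi,
\qquad w(\varphi)=\frac{\cos^p\varphi}{\sin^{2p+2}\varphi}.
\]
The function $w$ is strictly decreasing and vanishes at $\pi/2$. At $\theta=\pi/(2p)$, integration by parts turns the integral into
\[
\frac1p\int_\theta^{\pi/2}w'(\varphi)\bigl(1-\sin(p\varphi)\bigr)\,d\varphi<0.
\]
For $p=2,3$ and $u=1-x^2$, direct integration gives $R=\frac4{15}u(8u-5)$ and $R=\frac8{35}u^2(26u-21)$. Their minima are attained at $u=5/16$ and $u=7/13$.
\end{proof}

\begin{Remark}
For free streaming with $p=3$, we have $R(x)<0$ exactly when $5/26<x^2<1$. Asymptotically, about $46\%$ of the eigenvalues are therefore unstable.

For hypercollisions with fixed $\nu$, we still have $\|e^{tG_N}\|\le e^{Ct}$ uniformly in $N$, because $Q_N$ is bounded. This instability thus concerns long times, unlike that of Proposition~\ref{prop:barrier}~ii).
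\end{Remark}

\section{Conclusion}\label{sec:conclusion}

We have studied diagonal operations on AW Hermite coefficients in the norm of the Gram matrix. The inverse Gram matrix has the Szeg\H o kernel of $\cD$ as a scaling limit, and this determines the limiting norm of every filter with continuous profile. For holomorphic damping profiles and $\nu=o(\sqrt N)$, the decay rates of the Galerkin method in a constant field are averages of the profile over curves in $\overline{\cD}$. These averages can be negative even though the profile is positive on $(0,1]$.

The instability results concern the method without time discretization. Those for general rates are proved for $k=0$ only. Strengths $\nu$ of order $\sqrt N$ or larger are covered only by Proposition~\ref{prop:nogo}.

\appendix

\section{Technical lemmas}\label{app:technical}

\subsection{Estimate of the characteristic polynomial}

\begin{lemma}\label{lem:tech-char}
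Under the general assumptions of Proposition~\ref{prop:barrier}, let $c_N\to0$ be real, and let $s(\ell)=2\ell(\sqrt{\ell^2+1}-\ell)$. Uniformly for $\ell$ in compact subsets of $(0,\infty)$, the quotient below is positive for large $N$, and
\[
\frac1{\eps N}\log\frac{\chi(\pm\ell+\eps c_N)}{\chi_0(\pm\ell)}=\pm\frac{M(s(\ell))}\ell+O\bigl(|c_N|+N^{-\frac12}\bigr).
\]
\end{lemma}
\begin{proof}
Let $\mathbf n$ be a random integer with $\mathbb P(\mathbf n=n)=b_n\ell^n/\chi_0(\ell)$. By \eqref{eq:chi0}, $\mathbf n-d$ is distributed as a sum of at most $N$ independent variables with values in $\{0,2\}$. In particular, its variance is $O(N)$.

The Hermite differential equation gives $\chi_0''+4N\ell\chi_0'=4N(N+1)\chi_0$, that is,
\[
\mathbb E[\mathbf n(\mathbf n-1)]+4N\ell^2\,\mathbb E\mathbf n=4N(N+1)\ell^2.
\]
Thus $\bar s=\mathbb E\mathbf n/N\ge0$ satisfies $\bar s^2+4\ell^2\bar s=4\ell^2+O(1/N)$. It follows that $\bar s=s(\ell)+O(1/N)$, and
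\begin{equation}\label{eq:conc}
\mathbb E\Bigl|\frac{\mathbf n}{N+1}-s(\ell)\Bigr|=O(N^{-\frac12}).
\end{equation}

All values of $\mathbf n$ have the same parity. By Lemma~\ref{lem:char}, the quotient in the statement is therefore $\mathbb Ee^{\Phi(\mathbf n)}$, where
\[
\begin{aligned}
\Phi(n)&=\sum_{j<n}\log\Bigl(1\pm\frac{\eps(\mu_{N,j}+c_N)}\ell\Bigr)\\
&=\pm\frac{\eps N}\ell\Bigl(M\Bigl(\frac n{N+1}\Bigr)+O\bigl(|c_N|+N^{-\frac12}\bigr)\Bigr).
\end{aligned}
\]
Here we used the bounded variation of $\mu$ and $\eps=O(N^{-1/2})$.

We now use the bounded differences inequality \cite{mcdiarmid}: if changing the $i$th of several independent variables changes $\Phi$ by at most $\delta_i$, then
\[
0\le\log\mathbb Ee^\Phi-\mathbb E\Phi\le\tfrac18\sum_i\delta_i^2.
\]
In our case $\delta_i=O(\eps)$, so the right-hand side is $O(N\eps^2)$. Since $M$ is Lipschitz, \eqref{eq:conc} completes the proof.
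\end{proof}

\subsection{Trace estimate}

A \emph{word} is a finite product of the letters $\alpha$ and $\alpha^*$. It has norm at most one. An \emph{operator polynomial} is a finite linear combination of words, with words and coefficients independent of $N$. Its \emph{symbol} is obtained by replacing $\alpha$ by $w=x+\ii y$ and $\alpha^*$ by $\bar w$. Thus $X$ has symbol $x$, and $K/N$ has symbol $\kappa(w)$.

Let $\pi_N$ be the orthogonal projection onto $\mathbb C\phi_N$. Evaluation on each $\phi_n$ gives
\begin{equation}\label{eq:comm}
[\alpha,\alpha^*]=\frac1N-\Bigl(1+\frac1N\Bigr)\pi_N.
\end{equation}
By exchanging adjacent letters, we can write an operator polynomial with symbol zero as a fixed linear combination of terms $B_1[\alpha,\alpha^*]B_2$, where $B_1,B_2$ are words.

\begin{lemma}\label{lem:trace}
If $B$ is an operator polynomial with symbol $b$, then
\[
\frac1N\tr B\longrightarrow\frac1\pi\int_{|w|\le1}b\,dx\,dy.
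\]
\end{lemma}
\begin{proof}
By \eqref{eq:comm}, reordering letters changes the trace by $O(1)$. It suffices to consider $B=(\alpha^*\alpha)^j\alpha^l$ and its adjoint. If $l>0$, both sides vanish. If $l=0$, the left-hand side is $N^{-1}\sum_{n\le N}(n/N)^j\to1/(j+1)$, which equals the right-hand side.
\end{proof}

\subsection{Averaging over chords}

\begin{lemma}\label{lem:averaging}
Under the assumptions of Proposition~\ref{prop:spectrum}, let $\eta>0$. For large $N$, the operator $\ii X+\eps Q_N$ is similar to an operator at distance at most $4\eta\eps$ from $\ii X+\eps R(X)$.
\end{lemma}
\begin{proof}
We use two conjugations. The first averages the symbol, and the second removes a remainder located at the highest modes. Recall that $\eps\to0$.

\emph{Step 1: the symbol.} Fix $1<r'<r$ and a polynomial $\widetilde\mu$ with $|\mu-\widetilde\mu|\le\eta$ on $|z-1|\le r'$. Let $q=\widetilde\mu\circ\kappa$, a polynomial in $x,y$. Its chord average
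\[
\widetilde R(x)=\frac12\int_{-1}^1q\bigl(x,t\sqrt{1-x^2}\bigr)\,dt
\]
is a polynomial, and $|\widetilde R-R|\le\eta$ on $[-1,1]$. There is a polynomial $g$, \emph{divisible by $1-x^2-y^2$}, such that
\begin{equation}\label{eq:cohom}
\tfrac12\partial_yg=\widetilde R-q.
\end{equation}
Indeed, by linearity it suffices to treat $q=x^my^n$, for which we take
\[
g=\frac{2x^m}{n+1}\times
\begin{cases}
y\bigl((1-x^2)^{n/2}-y^n\bigr),&n\text{ even},\\
(1-x^2)^{(n+1)/2}-y^{n+1},&n\text{ odd}.
\end{cases}
\]

\emph{Step 2: exact commutators.} Let $\Theta=I-\alpha^*\alpha$ and $Y_{lj}=\alpha^l\Theta(\alpha^*)^j$. We have $[\alpha,\Theta]=-\alpha/N$ and $\Theta\pi_N=\alpha^*\pi_N=0$. With \eqref{eq:comm}, this gives $\Theta[\alpha,(\alpha^*)^j]=\frac jN\Theta(\alpha^*)^{j-1}$. Therefore
\[
\begin{aligned}
N[Y_{lj},\alpha]&=\alpha^{l+1}(\alpha^*)^j-jY_{l,j-1},\\
N[Y_{lj},\alpha^*]&=lY_{l-1,j}-\alpha^l(\alpha^*)^{j+1},
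\end{aligned}
\]
where the second identity follows from the first by taking adjoints.

Write $g=\sum g_{lj}w^l(1-|w|^2)\bar w^j$, and set $Y=\sum g_{lj}Y_{lj}$ and $\delta B=N[Y,B]$. The identities show that $\delta\alpha$ and $\delta(\alpha^*)$ are operator polynomials, with symbols $-\partial_{\bar w}g$ and $\partial_wg$. Hence $\delta(\ii X)$ has symbol $\frac12\partial_yg$.

\emph{Step 3: the first conjugation.} By the Leibniz rule, there are constants $C,L\ge1$, independent of $N$, with the following property. The derivation $\delta$ maps a word of length $n$ to a combination of words of length at most $n+L$, whose coefficients have moduli summing to at most $Cn$. By induction,
\[
\|\delta^m\alpha\|\le C^m\prod_{i<m}(1+iL)\le(CL)^m\,m!.
\]
Consequently, uniformly in $N$,
\[
e^{\eps NY}\alpha\,e^{-\eps NY}=\sum_{m\ge0}\frac{\eps^m}{m!}\delta^m\alpha=\alpha+\eps\,\delta\alpha+O(\eps^2),
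\]
and likewise for $\alpha^*$.

In particular, the conjugate $\widetilde K$ of $K/N$ equals $K/N+O(\eps)$. By Lemma~\ref{lem:disc}, $\|I-\widetilde K\|\le r'$ for large $N$. Von Neumann's inequality yields $\|\mu_N(\widetilde K)-\widetilde\mu(K/N)\|\le\eta+o(1)$. We obtain
\begin{equation}\label{eq:first}
e^{\eps NY}(\ii X+\eps Q_N)e^{-\eps NY}=\ii X+\eps\bigl(R(X)+F+\mathcal E_N\bigr),
\end{equation}
where $\|\mathcal E_N\|\le2\eta+o(1)$ and
\[
F=\delta(\ii X)+\widetilde\mu(K/N)-\widetilde R(X).
\]

\emph{Step 4: the remainder.} By \eqref{eq:cohom}, $F$ is an operator polynomial with symbol zero. By \eqref{eq:comm}, it is the sum of a term of norm $O(1/N)$ and finitely many terms $c\,(\cdot,\phi_{N-j})\phi_{N-l}$, with $j,l$ fixed and $c$ bounded.

For $\tau>0$, define $\langle B\rangle_\tau=\tau^{-1}\int_0^\tau e^{\ii tX}Be^{-\ii tX}dt$. Then
\[
\bigl\|\bigl\langle(\cdot,\phi_{N-j})\phi_{N-l}\bigr\rangle_\tau\bigr\|_{\rm HS}^2
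\le\frac1{\tau^2}\int_0^\tau\!\!\int_0^\tau\bigl|(e^{\ii(t-t')X}\phi_{N-l},\phi_{N-l})\bigr|\,dt\,dt'.
\]
Up to a diagonal unitary conjugation, $X$ is the Jacobi matrix with zero diagonal and off-diagonal entries $\frac12\sqrt{n/N}$. Read from its last row, it converges entrywise to the half-line Jacobi matrix with off-diagonal entries $\frac12$. Since $\|X\|\le1$, the exponential series gives
\[
(e^{\ii tX}\phi_{N-l},\phi_{N-l})\longrightarrow\frac2\pi\int_0^\pi e^{\ii t\cos\theta}\sin^2((l+1)\theta)\,d\theta,
\]
locally uniformly in $t$. The limit tends to zero as $|t|\to\infty$, by the Riemann--Lebesgue lemma. We can therefore fix $\tau$ such that $\limsup_N\|\langle F\rangle_\tau\|\le\eta$.

Finally, let $B=\int_0^\tau(1-t/\tau)e^{\ii tX}Fe^{-\ii tX}dt$. This operator is bounded uniformly in $N$, and integration by parts gives $[\ii X,B]=\langle F\rangle_\tau-F$. Multiplying \eqref{eq:first} by $e^{-\eps B}$ on the left and by $e^{\eps B}$ on the right, we get
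\[
\ii X+\eps\bigl(R(X)+\langle F\rangle_\tau+\mathcal E_N\bigr)+O(\eps^2).
\]
Its distance from $\ii X+\eps R(X)$ is at most $(3\eta+o(1))\eps$.
\end{proof}

\section{Application to the VP system}\label{app:vp}

Consider the VP system, periodic in $x$,
\[
\partial_tf+v\partial_xf+E(t,x)\partial_vf=0,\qquad\partial_xE=\int_{\mathbb R}f\,dv-\rho_0,\qquad\rho_0>0.
\]
We apply the Galerkin method in velocity and add the term $-\nu Q_Nf$. If $\mu_{N,0}=0$, the Maxwellian $f_0=\rho_0(\pi T)^{-1/4}\psi_0$ is a steady state. By \eqref{eq:rec}, the linearization at $f_0$ in a Fourier mode $k\ne0$ is
\begin{equation}\label{eq:lin}
\partial_tf=(G_N+J_N)f,\qquad J_Nf=\frac{\rho_0}{\ii k}\sqrt{\frac2T}\,u_0\,\psi_1,
\end{equation}
where $G_N$ is given by \eqref{eq:G} with $E=0$.

For comparison, the Petrov--Galerkin method replaces $\Pi_N$ by truncation of the AW expansion. Its transport matrix is symmetric, and a direct computation shows that
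\[
\Bigl(1+\frac{2\rho_0}{k^2T}\Bigr)|u_0|^2+\sum_{n=1}^N|u_n|^2
\]
is nonincreasing along its linearization, for all such nonnegative rates. The growing modes found below are thus caused by combining the damping with the modified last column.

\subsection{Linear instability of the Maxwellian}

\begin{proposition}\label{prop:vp}
Fix $k\ne0$, $\nu>0$ and hypercollisions of order $p\ge2$. Let $c_p>0$ be the free-streaming limit in Proposition~\ref{prop:hyper}, so that $c_3=392/845$. For every $0<c<c_p$, there is $c'>0$ such that, for large $N$, at least $c'N$ eigenvalues of $G_N+J_N$, counted with multiplicity, have real part larger than $c\nu$.
\end{proposition}
\begin{proof}
By \eqref{eq:inverse},
\[
(A_{11}^{-1})_{00}=\sqrt2\sum_{j\le N/2}4^{-j}\binom{2j}j=O(\sqrt N).
\]
Thus $J_N$ has rank one and norm $O(N^{1/4})$. Put $\widetilde Q=Q_N-J_N/\nu$ and $H=X-\ii\eps\widetilde Q$, so that $G_N+J_N=-\ii\Omega\sqrt NH$. We have $\|\widetilde Q\|_{\rm HS}^2=O(N)$, and $\eps\|\widetilde Q\|\le1$ for large $N$.

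Write the eigenvalues of $H$ as $\xi_j-\ii\eps r_j$, with $\xi_j,r_j$ real. They have modulus at most $2$, and the eigenvalues of $G_N+J_N$ have real parts $-\nu r_j$. Unitary triangularization of $H$ gives
\[
\sum_jr_j^2\le\frac{\|H-H^*\|_{\rm HS}^2}{4\eps^2}=O(N).
\]
For a real polynomial $P$, expanding $\tr P(H)$ in two ways yields
\[
\sum_jP(\xi_j)-\ii\eps\sum_jP'(\xi_j)r_j=\tr P(X)-\ii\eps\tr\bigl(P'(X)\widetilde Q\bigr)+O(N\eps^2).
\]
The contribution of $J_N$ to the last trace is $O(N^{1/4})$, and $Q_N=(K/N)^p+O(1/N)$. Taking real and imaginary parts and using Lemma~\ref{lem:trace}, we find
\[
\frac1N\sum_j\varphi(\xi_j)\to\int\varphi\,d\varrho,\qquad
\frac1N\sum_j\varphi(\xi_j)r_j\to\int\varphi R\,d\varrho
\]
for every real polynomial $\varphi$. Since $\sum|r_j|=O(N)$, the same holds for every continuous real $\varphi$ on $[-2,2]$.

Choose $0\le\varphi\le1$, not identically zero and supported in $\{x\in(-1,1):-R(x)>c\}$. Then $\sum_j\varphi(\xi_j)(-r_j-c)\ge c''N$ for some $c''>0$ and all large $N$. If $m$ indices satisfy $-r_j>c$, the Cauchy--Schwarz inequality bounds this sum by $(m\sum r_j^2)^{1/2}=O(\sqrt{mN})$. Hence $m\ge c'N$.
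\end{proof}

\subsection{A conservative damping that is dissipative}

The obstruction in Proposition~\ref{prop:nogo} disappears if the damping is allowed to be nondiagonal. In the spirit of spectral viscosity \cite{tadmor}, let $N\ge7$, choose numbers $m_n\ge0$, and define
\[
\mathcal Cf=\sum_{n=4}^{N-3}m_n\,(\partial_v^3f,\phi_n)\,\partial_v^3\phi_n.
\]
This operator maps $V_N$ into itself and is banded in the basis $(\phi_n)$. Its values are third derivatives, so it conserves mass, momentum and energy. It annihilates the Maxwellian, because $\partial_v^3\psi_0\in V_3$. Finally,
\[
(\mathcal Cf,f)=-\sum_{n=4}^{N-3}m_n\,|(\partial_v^3f,\phi_n)|^2\le0.
\]
With $\mathcal C$ in place of $-\nu Q_N$, the $L^2(dv\,dx)$ norm of every smooth solution of the nonlinear Galerkin system is therefore nonincreasing.

\begin{thebibliography}{99}

\bibitem{agler} J.~Agler and J.~E. McCarthy, \emph{Pick Interpolation and Hilbert Function Spaces}, American Mathematical Society, 2002.

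\bibitem{cai-wang} Z.~Cai and Y.~Wang, Suppression of recurrence in the Hermite-spectral method for transport equations, \emph{SIAM J. Numer. Anal.} 56 (2018).

\bibitem{camporeale} E.~Camporeale, G.~L. Delzanno, B.~K. Bergen and J.~D. Moulton, On the velocity space discretization for the Vlasov--Poisson system: comparison between implicit Hermite spectral and particle-in-cell methods, \emph{Comput. Phys. Commun.} 198 (2016).

\bibitem{dai-galerkin} R.~Dai, Galerkin method for asymmetrically-weighted Hermite approximations applied to the Vlasov--Poisson system, arXiv:2607.28409.

\bibitem{dai-gram} R.~Dai, On the Gram matrix of standard inner products of asymmetrically-weighted Hermite functions, arXiv:2609.01144.

\bibitem{dai-despres} R.~Dai and B.~Despr\'es, On the quadratic stability of asymmetric Hermite basis with application to plasma physics with oscillating electric field, arXiv:2405.07811.

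\bibitem{funaro} D.~Funaro and G.~Manzini, Stability and conservation properties of Hermite-based approximations of the Vlasov--Poisson system, \emph{J. Sci. Comput.} 88 (2021).

\bibitem{hebisch} W.~Hebisch, G.~Mauceri and S.~Meda, Holomorphy of spectral multipliers of the Ornstein--Uhlenbeck operator, \emph{J. Funct. Anal.} 210 (2004).

\bibitem{hou-li} T.~Y. Hou and R.~Li, Computing nearly singular solutions using pseudo-spectral methods, \emph{J. Comput. Phys.} 226 (2007).

\bibitem{issan} O.~Issan, O.~Chapurin, O.~Koshkarov and G.~L. Delzanno, Effects of artificial collisions, filtering, and nonlocal closure approaches on Hermite-based Vlasov--Poisson simulations, arXiv:2412.07073.

\bibitem{joyce} G.~Joyce, G.~Knorr and H.~K. Meier, Numerical integration methods of the Vlasov equation, \emph{J. Comput. Phys.} 8 (1971).

\bibitem{mcdiarmid} C.~McDiarmid, On the method of bounded differences, in \emph{Surveys in Combinatorics}, Cambridge University Press, 1989.

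\bibitem{shields} A.~L. Shields and L.~J. Wallen, The commutants of certain Hilbert space operators, \emph{Indiana Univ. Math. J.} 20 (1971).

\bibitem{sjostrand} J.~Sj\"ostrand, Asymptotic distribution of eigenfrequencies for damped wave equations, \emph{Publ. Res. Inst. Math. Sci.} 36 (2000).

\bibitem{tadmor} E.~Tadmor, Convergence of spectral methods for nonlinear conservation laws, \emph{SIAM J. Numer. Anal.} 26 (1989).

\bibitem{trefethen} L.~N. Trefethen and S.~J. Chapman, Wave packet pseudomodes of twisted Toeplitz matrices, \emph{Comm. Pure Appl. Math.} 57 (2004).

\bibitem{weinstein} A.~Weinstein, Asymptotics of eigenvalue clusters for the Laplacian plus a potential, \emph{Duke Math. J.} 44 (1977).

\end{thebibliography}

\end{document}
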